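\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\H{{\cal H}}
\def\I{{\cal I}^\alpha}
\def\S{{\cal S}^\eta}
\def\M{{\cal M}}
\def\bfn{{\bf n}}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\ov{\overline}
\def\wto{\rightharpoonup}
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}
\def\pf{\noindent{\bf Proof. }}
\def\step#1{\par\medskip\noindent{\bf #1.}}
\def\qed{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Total Mass and Existence Thresholds\\ for Optimal Tree Roots and Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}
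\maketitle

\begin{abstract}
This paper concerns the unconstrained variational problems of Bressan, Palladino and Sun,
where a measure $\mu$ of root hair or leaves maximizes a harvest or sunlight functional, minus
$c$ times a ramified transportation cost with exponent $\alpha$. For $\alpha>1-1/d$ they
constructed an optimal root measure, leaving open whether its total mass is finite.

We show that the answer depends on the dimension. If $d\geq3$, every optimal measure has finite mass.
If $d=2$, and either $c$ is large or the nutrient source is decreasing, every optimal measure has
infinite mass, with at least $\frac\pi4\log\frac1r-C$ outside the disc of radius $r$.
We also extend existence to the critical exponent $\alpha=1-1/d$, and to all smaller positive
exponents when $c$ exceeds a threshold below which the payoff is unbounded.
For planar branches, optimal measures with finite mass are obtained for all $0<\alpha\leq1$.
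\end{abstract}

\section{Introduction}
In \cite{BSu}, Bressan and Sun modeled the roots and the crown of a tree as maximizers of
$$\H(\mu)-c\I(\mu)\qquad\hbox{and}\qquad \S(\mu)-c\I(\mu),$$
among positive measures on a half space of $\R^d$ subject to a mass constraint.
Here $\H$ is the harvest of nutrients, $\S$ is the absorbed sunlight, and $\I$ is the cost of a
ramified network joining $\mu$ to the origin.

The constraint was removed by Bressan, Palladino and Sun \cite{BPS}. For roots, their
Theorem~4.7 gives an optimal measure with bounded support, by means of estimates which require
$\alpha>1-1/d$. Whether this measure can carry infinite mass near the origin was left undecided.
For branches they obtained an optimal measure with finite mass when $d\geq3$ and
$\alpha>1-\frac1{d-1}$, and when $d=2$ and $\alpha>\frac{\sqrt5-1}2$.
We improve these results in three ways.
\begin{itemize}
\item[(i)] {\it Total mass of the roots.} For $d\geq3$ every optimal measure has finite mass
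(Theorem~\ref{t:fin}). For $d=2$ this is false, whatever the exponent $\alpha$ and the source
term $f$ in the equation for the nutrient. Indeed, if $c$ is large, then every optimal measure satisfies
$$\frac\pi4\log\frac1r-C~\leq~\mu\bigl(\{|x|>r\}\bigr)~\leq~C\Big(\log\frac1r\Big)^{2/(1+\alpha)}$$
for small $r$ (Theorem~\ref{t:inf}). When $f$ is strictly decreasing, $c$ need not be large.
\item[(ii)] {\it Range of exponents for the roots.} For each $0<\alpha\leq1$ there is a finite
$c^*\geq0$ such that an optimal measure exists if $c>c^*$, while the payoff is unbounded if $c<c^*$.
One has $c^*>0$ exactly when $(d-2)(1-\alpha)<1<d(1-\alpha)$ (Theorem~\ref{t:ex}).
In particular, at $\alpha=1-1/d$ a solution exists for all $c>0$.
\item[(iii)] {\it Planar branches.} Optimal measures exist and have finite mass for all
$0<\alpha\leq1$ (Theorem~\ref{t:br}).
\end{itemize}
Behind (i) lies the fact that, where the nutrient density $u$ is small, a unit of root hair is
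worth at most a multiple of $u^2$. It absorbs the amount $u$, but most of this would have been
collected anyway by the rest of the root. Balancing $u^2$ against the cost of transport suggests
$u\gtrsim|x|^{1/2}$ on the root. For $d\geq3$ this limits the mass, because small balls have small capacity.
In the plane, by adding mass on small half circles, we prove the opposite bound $u\lesssim|x|^{1/2}$,
and no finite measure can produce such a decay.

Three questions are not settled here: existence at $c=c^*>0$, finiteness of the planar mass when
$c$ is not large and $f$ is not strictly decreasing, and the exact power of the logarithm when $\alpha<1$.

Section~2 recalls the functionals and proves the estimates shared by the two problems.
Branches are treated in Section~3. Sections~4 and~5 are devoted to the existence and to the
mass of optimal roots. Section~6 shows that, at the critical exponent, their size is exponential in $1/c$.

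The irrigation cost goes back to \cite{MMS,X}, and the harvest functional to \cite{BCS}.
The closest work after \cite{BPS} is that of Bressan, Galtung and Sun \cite{BGS}. They derive
necessary conditions for optimal roots in a bounded domain whose closure avoids the origin, so
that the mass is automatically finite. Bressan and Galtung \cite{BGa} find the optimal planar
branches for light from a single direction, under a condition on this direction if $\alpha<1/2$,
and settle the case $\alpha=0$. Numerical methods are developed in \cite{BVZ}.
Among our tools are Santambrogio's first order inequality for the irrigation cost \cite{S},
the test functions of Boccardo and Gallou\"et \cite{BG}, and the half circles used for branches in \cite{BPS}.

\section{Review of the functionals, and preliminary estimates}
We always assume $d\geq2$ and $0<\alpha\leq1$. The open ball $B(0,r)$ is written $B_r$, and
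$\ell$ is the one-dimensional Hausdorff measure. The positive constants $C,\kappa$ may change from line to line.

Let $\M$ be the set of positive Radon measures on $\R^d\setminus\{0\}$, with finite or infinite total mass.
Mass at the origin is ignored, since it neither costs nor gathers anything.
By $\mu_k\wto\mu$ we mean convergence against functions in $C_c(\R^d\setminus\{0\})$.
The functionals $\S$ and $\I$ are first defined for bounded measures. They are extended to $\M$
by taking the supremum over the restrictions $\mu|_E$ to compact sets $E\subset\R^d\setminus\{0\}$.

\subsection{The sunlight functional}
Only $d=2$ will be needed. For $\bfn\in S^1$, project $\mu$ orthogonally on the line $\bfn^\perp$, and let
$\Phi^\bfn$ be the density of the absolutely continuous part of the projection.
Given a light intensity $\eta\geq0$ in $\L^1(S^1)$, with norm $\|\eta\|$, set
$$\S(\mu)~\doteq~\int_{S^1}\int_{\bfn^\perp}\bigl(1-e^{-\Phi^\bfn(y)}\bigr)\,dy\;\eta(\bfn)\,d\bfn.$$
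By Lemmas 2.1 and 2.3 in \cite{BSu}, $\S$ is monotone, subadditive, and upper semicontinuous along
weakly convergent sequences supported in a fixed compact set. Moreover
\bel{Sb}\S(\mu)\leq\|\eta\|\,\mu(\R^2),\qquad\qquad \S(\mu|_{B_r})\leq2r\|\eta\|.\eeq

\subsection{The harvest functional}
On $\Omega\doteq\{x\in\R^d\,;~x_d<0\}$, the density of nutrients solves
\bel{pde}\Delta u+f(u)-u\mu=0,\qquad\qquad u_{x_d}=0\quad\hbox{on }\partial\Omega.\eeq
Our hypothesis on the source is weaker than the one in \cite{BPS}, where $f\in C^2$ and $f''<0$.
\begin{itemize}
\item[{\bf (A)}] $f:[0,M]\to\R$ is Lipschitz and concave, $f(M)=0$, and $f>0$ on $]0,M[$.
\end{itemize}
We set $K\doteq\max f$ and fix $\Lambda$ larger than the Lipschitz constant of $f$.
Let $\M_0$ consist of the measures in $\M$ which are carried by $\ov\Omega$ and vanish on sets of zero capacity.
Mass on such sets is disregarded by the equation in \cite{BPS} and only adds to the cost, so we leave it out.
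Sobolev functions are identified with their quasi-continuous representatives.

\begin{definition}
Let $\mu\in\M_0$. A function $u\in H^1_{loc}(\ov\Omega)$ with $0\leq u\leq M$ is a solution of (\ref{pde})
if $u\mu$ is finite on bounded sets and
\bel{weak}\int_\Omega\nabla u\cdot\nabla\vp\,dx+\int u\vp\,d\mu~=~\int_\Omega f(u)\vp\,dx
\qquad\hbox{for all }\vp\in C_c^\infty(\R^d).\eeq
It is a subsolution if, instead, the inequality $\leq$ holds for $\vp\geq0$.
\end{definition}

By density, bounded $H^1$ functions with bounded support can be used in (\ref{weak}).
After even reflection, a solution satisfies $\Delta u\geq-K$ on $\R^d$. It is thus defined at every point
as the limit of its averages $A_ru(x)$ over $B(x,r)$, and
\bel{mean}u(x)~\leq~A_ru(x)+Kr^2.\eeq
Since the origin has zero capacity, we can fix Lipschitz functions $\xi_j\geq0$, each vanishing near the origin,
with $\xi_j\uparrow1$ on $\R^d\setminus\{0\}$ and $\|\nabla\xi_j\|_{\L^2}\to0$.
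We also recall that a monotone sequence bounded in $H^1_{loc}$ converges weakly, and also quasi-everywhere
to the same limit, by Mazur's lemma. This allows monotone limits in (\ref{weak}).

\begin{lemma}\label{l:pde} Let $\mu\in\M_0$. With constants $C,a>0$ depending only on $d$ and $f$, the following holds.
\begin{itemize}
\item[(i)] For every solution and every ball,
\bel{ball}\int_{\Omega\cap B(x,r)}|\nabla u|^2\,dy+\int_{B(x,r)}u\,d\mu~\leq~C(r^{d-2}+r^d).\eeq
\item[(ii)] There is a solution $u_\mu$ lying above all subsolutions. Hence $\nu\leq\mu$ implies $u_\nu\geq u_\mu$.
\item[(iii)] If $\mu$ is supported in $\ov B_R$, then
\bel{tanh}u_\mu(x)~\geq~M\tanh\bigl(a(|x|-R)^+\bigr),\eeq
and $u_\mu$ satisfies (\ref{weak}) for all bounded $\vp\in H^1_{loc}(\ov\Omega)$ with $\nabla\vp\in\L^2(\Omega)$.
\end{itemize}
\end{lemma}

\pf {\bf 1.} Take a cutoff $\vp$ equal to $1$ on $B(x,r)$, supported in $B(x,2r)$, with $|\nabla\vp|\leq2/r$.
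The test function $u\vp^2$ bounds the first term in (\ref{ball}). The test function $\vp$ then bounds the second.

\step2 If $0\leq w\leq M$, the function $h\doteq f(w)+\Lambda w$ lies in $[0,\Lambda M]$ and increases with $w$.
Consider the linear Neumann problem
\bel{lin}-\Delta v+\Lambda v+v\mu~=~h.\eeq
With $h{\bf 1}_{B_k}$ in place of $h$, the Lax--Milgram theorem in the Hilbert space $H^1(\Omega)\cap\L^2(\mu)$
and the weak maximum principle give solutions $0\leq v_k\leq v_{k+1}\leq M$. Testing with $\xi_j\vp$, $\vp\geq0$,
and using monotone convergence, we see that test functions need not vanish near the origin.
The bounds (\ref{ball}) hold for $v_k$ with the same proof. Hence $v_k$ increases to a solution $Tw$ of (\ref{lin}).

If $z$ is a subsolution of (\ref{lin}) minus a solution, testing with $z^+\vp^2$ gives
$\Lambda\int(z^+\vp)^2\leq\int(z^+)^2|\nabla\vp|^2$. Taking $\vp=(e^{-\ve|x|}-\delta)^+$ with $\ve^2<\Lambda$
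and letting $\delta\to0$, we find $z\leq0$. Therefore $T$ preserves order, and $w\leq Tw$ for every subsolution $w$ of
(\ref{pde}). The iterates $T^kM$ decrease to the required solution $u_\mu$.

\step3 By concavity, $f(s)\geq\frac2Mf(\frac M2)\min\{s,M-s\}$. For $t>0$, the function $\psi(t)=M\tanh(at)$ satisfies
$\psi'>0$ and $-\psi''\leq4a^2\min\{\psi,M-\psi\}$. So, for small $a$, the right side of (\ref{tanh}), which vanishes on
the support of $\mu$, is a subsolution. It follows that $M-u_\mu$ and $f(u_\mu)$ decay exponentially, and so does
$\nabla u_\mu$ by interior estimates for the reflected function. A cutoff at infinity gives the last claim.\qed

The {\it harvest} is
$$\H(\mu)~\doteq~\int u_\mu\,d\mu.$$
No other solution harvests more, so maximizing over pairs $(u,\mu)$ as in \cite{BPS} leads to the same optimal measures.
If $\mu$ has bounded support, the choice $\vp=1$ gives $\H(\mu)=\int_\Omega f(u_\mu)\,dx$.

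\subsection{The irrigation cost}
An irrigation plan for a bounded measure $\mu$ is a measurable family of paths $\chi(\theta,\cdot):[0,T(\theta)]\to\R^d$,
$\theta\in\Theta=[0,\mu(\R^d)]$, which start at the origin, have unit speed, and whose endpoints are distributed according to $\mu$.
The flux $|x|_\chi$ is the measure of the set of particles $\theta$ whose path contains $x$, and
$$\I(\mu)~\doteq~\inf_\chi\int_\Theta Z(\theta)\,d\theta,\qquad\qquad
Z(\theta)~\doteq~\int_0^{T(\theta)}|\chi(\theta,t)|_\chi^{\alpha-1}\,dt.$$
In particular ${\cal I}^1(\mu)=\int|x|\,d\mu$.
We use the following facts from \cite{BCM,MMS}, for bounded measures supported in a fixed compact set.
\begin{itemize}
\item[{\bf (I1)}] $\I$ is monotone, subadditive and weakly lower semicontinuous, and $\I(\lambda\mu)=\lambda^\alpha\I(\mu)$.
\item[{\bf (I2)}] If $\alpha<1$ and $\I(\mu)<\infty$, there is an optimal plan with injective paths,
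such that any two paths through a point coincide up to that point.
The set $\Gamma=\{|x|_\chi>0\}$ is countably rectifiable, and $\I(\mu)=\int_\Gamma|x|_\chi^\alpha\,d\ell$.
\end{itemize}
The properties (I1) pass to $\M$. For semicontinuity, apply them to $\vp\mu_k\wto\vp\mu$ with
$\vp\in C_c(\R^d\setminus\{0\})$, $0\leq\vp\leq1$.

The next lemma measures the saving obtained by removing mass, also when the total mass is infinite.
To each particle we attach its endpoint $x$ and the largest distance $s$ from the origin which it reaches.

\begin{lemma}\label{l:P} Let $\mu\in\M$ and $I\doteq\I(\mu)<\infty$. There is a positive measure $P$ on
$D\doteq\{(x,s)\,;~s>0,~|x|\leq s\}$, with first marginal $\mu$, such that the functions
$$n(r)\doteq P(\{s\geq r\}),\qquad\qquad\zeta(r)\doteq\int_0^rn(t)^{\alpha-1}dt$$
have the following properties. For all $r>0$,
\bel{tail}\mu(\{|x|\geq r\})~\leq~n(r)~\leq~(I/r)^{1/\alpha}.\eeq
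For every Borel function $g:D\to[0,1]$, the first marginal $\mu_g$ of $(1-g)P$ satisfies
\bel{save}\I(\mu_g)~\leq~\I(\mu)-\alpha\int g\,\zeta(s)\,dP.\eeq
\end{lemma}

\pf {\bf 1.} If $\alpha=1$, then $\zeta(r)=r$ and it suffices to take $s=|x|$. Let $\alpha<1$, and suppose first that $\mu$ has
compact support in $\R^d\setminus\{0\}$. With $\chi$ as in (I2), let $x(\theta)$ be the endpoint of the path,
$s(\theta)\doteq\max_t|\chi(\theta,t)|$, and let $P$ be the image of $d\theta$ under $(x(\theta),s(\theta))$.
A path through $y\neq0$ has $s\geq|y|$, hence $|y|_\chi\leq n(|y|)$. The map $t\mapsto|\chi(\theta,t)|$ is 1-Lipschitz and
covers $[0,s(\theta)]$, so that $Z(\theta)\geq\zeta(s(\theta))$. Thus
$$I~\geq~\int\zeta\,dP~=~\int_0^\infty n(t)^\alpha dt~\geq~r\,n(r)^\alpha,$$
which gives (\ref{tail}).

We now argue as in \cite{S}. Giving each particle the weight $1-g$ produces a plan for $\mu_g$ along the same paths.
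Its flux is $|y|_\chi-q(y)$, where $q(y)$ is the integral of $g$ over the particles through $y$.
By Tonelli's theorem on $\Gamma\times\Theta$ and by concavity,
$$\I(\mu_g)~\leq~\int_\Gamma(|y|_\chi-q)^\alpha d\ell~\leq~I-\alpha\int_\Gamma|y|_\chi^{\alpha-1}q\,d\ell
~=~I-\alpha\int_\Theta gZ\,d\theta.$$
This implies (\ref{save}).

\step2 In general, construct $P_k,n_k,\zeta_k$ for the restrictions of $\mu$ to $\{1/k\leq|x|\leq k\}$.
Since $n_k(r)\leq(I/r)^{1/\alpha}$, a subsequence of $P_k$ converges vaguely on $D$ to some $P$, and no mass escapes to $s=\infty$.
Hence $n_k(t)\to n(t)$ outside a countable set, and the first marginal of $P$ equals $\mu$ on $\{x\neq0\}$.
This proves (\ref{tail}). For $g\in C_c(D)$, $0\leq g\leq1$, we apply Fatou's lemma to
$$\int g\,\zeta_k\,dP_k~=~\int_0^\infty n_k(t)^{\alpha-1}\Big(\int_{\{s\geq t\}}g\,dP_k\Big)dt.$$
Together with the lower semicontinuity of $\I$, this yields (\ref{save}), with $\mu_g$ restricted to $\{x\neq0\}$.
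A Borel function $g$ is a $P$-a.e.~limit of such functions, and the same two arguments extend (\ref{save}) to it.
Finally, since $\zeta>0$, the choice $g={\bf 1}_{\{x=0\}}$ shows that $P(\{x=0\})=0$.\qed

\begin{corollary}\label{c:cut} Let $\I(\mu)\leq I_0$, let $b,c>0$, and set $R\doteq\bigl(\frac{2b}{c\alpha^2}\bigr)^\alpha I_0^{1-\alpha}$. Then
$$c\I(\mu)-c\I(\mu|_{\ov B_R})~\geq~2b\,\mu(\{|x|>R\}).$$
\end{corollary}

\pf By (\ref{tail}), $\zeta(s)\geq\alpha I_0^{1-1/\alpha}s^{1/\alpha}$. Take $g={\bf 1}_{\{|x|>R\}}$ in (\ref{save}).\qed

The marginal cost $\zeta$ decreases as the mass grows, so a bound on its integral controls the mass only implicitly.
The following iteration makes the control explicit.

\begin{lemma}\label{l:it} In the setting of Lemma~\ref{l:P}, let $0<p\leq1$, $\vartheta\doteq p(1-\alpha)$, $r_j\doteq2^{-j}$, and assume
\bel{ith}\int_{\{|x|<r_j\}}\zeta(s)^p\,dP~\leq~r_j^p\,\omega_j\qquad\hbox{for all }j\geq0.\eeq
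If $S_j\geq1+\omega_0+\dots+\omega_j$ and $S_{j+1}\leq2S_j$ for all $j$, then
$n(r_j)\leq CS_j^{1/(1-\vartheta)}$, where $C$ depends only on $\alpha$, $p$ and an upper bound for $I$.
If $\sum\omega_j<\infty$, then $\mu$ has finite mass and $\mu(B_{r_j})\leq C'\sum_{i\geq j}\omega_i$ for some $C'$.
\end{lemma}

\pf Let $N_j\doteq1+n(r_j)$. On the set $\{r_j\leq s<r_{j-1}\}$ we have $|x|<r_{j-1}$ and
$\zeta(s)\geq r_{j+1}N_{j+1}^{\alpha-1}$. Hence (\ref{ith}) gives $N_j-N_{j-1}\leq4\omega_{j-1}N_{j+1}^\vartheta$.
Summing, and using that $N_j$ is nondecreasing, we get $N_j\leq4N_0S_jN_{j+1}^\vartheta$. After $k$ iterations,
$$\log N_j~\leq~\sum_{i=0}^{k-1}\vartheta^i\log\bigl(2^{i+2}N_0S_j\bigr)+\vartheta^k\log N_{j+k}.$$
By (\ref{tail}), $\log N_{j+k}$ grows at most linearly in $k$. Since $\vartheta<1$, letting $k\to\infty$ proves the first claim.
If $\sum\omega_j<\infty$ we can take $S_j$ constant, so $n$ is bounded. Then $\zeta(s)\geq\kappa s\geq\kappa|x|$, and (\ref{ith}) gives
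$\mu(B_{r_j}\setminus B_{r_{j+1}})\leq C'\omega_j$.\qed

We close with a lower bound for the cost of a diffuse measure, in the spirit of the dimension estimates of Devillanova and Solimini \cite{DS}.

\begin{lemma}\label{l:low} Let $\alpha<1$ and let $\sigma\in\M$ have total mass $h<\infty$. Let $\rho\geq0$ be a measurable function
such that every open ball of radius $2\rho(\lambda)$ has $\sigma$-measure at most $\lambda$. Then
$$\int_0^h(h-\lambda)\,\lambda^{\alpha-2}\rho(\lambda)\,d\lambda~\leq~\Big(\frac2\alpha+\frac1{1-\alpha}\Big)\I(\sigma).$$
\end{lemma}

\pf We may assume that $\sigma$ has finite cost and, by monotone convergence, compact support in $\R^d\setminus\{0\}$.
Take $\chi$ as in (I2). For $0<\lambda<h$, the set $\Gamma_\lambda\doteq\{|x|_\chi\geq\lambda\}$ is a union of arcs
issuing from the origin, hence connected. Let $E(\lambda)\doteq\int{\rm dist}(x,\Gamma_\lambda)\,d\sigma$.
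A path ending at $x$ has length at least ${\rm dist}(x,\Gamma_\lambda)$ outside $\Gamma_\lambda$.
The identities $m^\alpha=\alpha\int_0^m\lambda^{\alpha-1}d\lambda$ and $m^{\alpha-1}=(1-\alpha)\int_m^\infty\lambda^{\alpha-2}d\lambda$
therefore give
\bel{lay}\alpha\int_0^h\lambda^{\alpha-1}\ell(\Gamma_\lambda)\,d\lambda\leq\I(\sigma),\qquad
(1-\alpha)\int_0^h\lambda^{\alpha-2}E(\lambda)\,d\lambda\leq\I(\sigma).\eeq
Suppose $\rho=\rho(\lambda)>0$. By connectedness, a maximal $\rho$-separated subset of $\Gamma_\lambda$ has at most
$1+2\ell(\Gamma_\lambda)/\rho$ points. The balls of radius $2\rho$ around them cover $\{{\rm dist}(\cdot,\Gamma_\lambda)<\rho\}$.
Consequently
$$E(\lambda)~\geq~\rho\,(h-\lambda)-2\lambda\,\ell(\Gamma_\lambda).$$
It remains to multiply by $\lambda^{\alpha-2}$, integrate, and use (\ref{lay}).\qed

\section{Optimal branch configurations in the plane}
Given $\eta$ and $c>0$, the problem for branches reads as follows.
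\begin{itemize}
\item[{\bf (OPB)}] {\it Maximize $\S(\mu)-c\I(\mu)$ over all $\mu\in\M$ with finite cost, carried by $\{x\in\R^2\,;~x_2\geq0\}$.}
\end{itemize}

\begin{theorem}\label{t:br} For every $0<\alpha\leq1$, the problem {\rm(OPB)} has a solution.
Each optimal measure has bounded support and finite total mass, and $\mu(B_r)\leq C\bigl(r\log(e/r)\bigr)^\alpha$ for $0<r\leq1$.
\end{theorem}

\pf {\bf 1.} Let $I=\I(\mu)$. By (\ref{Sb}) and (\ref{tail}) with $r=I^{1/(1+\alpha)}$,
$$\S(\mu)~\leq~\|\eta\|\bigl(2r+(I/r)^{1/\alpha}\bigr)~=~3\|\eta\|\,I^{1/(1+\alpha)}.$$
Hence all measures with nonnegative payoff satisfy a common bound $I\leq I_0$. Take $R$ from Corollary~\ref{c:cut}, with $b=1+\|\eta\|$.
Removing the mass outside $\ov B_R$, if there is any, strictly increases their payoff.
So every optimal measure, and some maximizing sequence $(\mu_k)$, is supported in $\ov B_R$.

By (\ref{tail}) we can assume $\mu_k\wto\mu$. If $\vp\in C_c(\R^2\setminus\{0\})$ takes values in $[0,1]$ and equals $1$ on $\ov B_R\setminus B_r$, then
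$$\limsup_k\S(\mu_k)~\leq~\limsup_k\S(\vp\mu_k)+2r\|\eta\|~\leq~\S(\mu)+2r\|\eta\|.$$
Since $r$ is arbitrary and $\I$ is lower semicontinuous, $\mu$ is optimal.

\step2 Let $\mu$ be any optimal measure, $0<r\leq1$, and $L\doteq\log(e/r)$. Let $\nu$ be $L$ times the arc length on the
upper half of $\partial B_r$, and set $\tilde\mu\doteq\mu|_{\{|x|\geq r\}}+\nu$.
Irrigating $\nu$ along a radius and then along the arc, and using (\ref{save}), we obtain
$$\I(\tilde\mu)~\leq~\I(\mu)-\alpha\int_{\{|x|<r\}}\zeta\,dP+(1+\pi)r\,(\pi rL)^\alpha.$$
In any direction, the closed half disc and its bounding arc project onto the same interval, of length at most $2r$.
On this interval the projection of $\nu$ has density at least $L$. Outside it, the projections of $\mu$ and $\tilde\mu$ agree.
Thus $\S(\tilde\mu)\geq\S(\mu)-2re^{-L}\|\eta\|$. By optimality,
$$\int_{\{|x|<r\}}\zeta\,dP~\leq~Cr\,(rL)^\alpha.$$
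This is (\ref{ith}) with $p=1$ and the summable sequence $\omega_j=C\bigl((1+j)2^{-j}\bigr)^\alpha$.
Lemma~\ref{l:it} gives the conclusion.\qed

\section{Existence of optimal root configurations}
From now on $f$ satisfies (A). Given $c>0$, we consider the problem for roots.
\begin{itemize}
\item[{\bf (OPR)}] {\it Maximize $\H(\mu)-c\I(\mu)$ over all $\mu\in\M_0$ with finite cost.}
\end{itemize}
Each such measure has finite harvest, by (\ref{ball}) and (\ref{tail}). Let $V(c)\in[0,+\infty]$ be the supremum of the payoff, and define
$$c^*~\doteq~\inf\{c>0\,;~V(c)<+\infty\}.$$
For $c<c^*$ the payoff is unbounded, so there is no solution.

\begin{theorem}\label{t:ex} Let $d\geq2$ and $0<\alpha\leq1$. Then $c^*<+\infty$. For every $c>c^*$ the problem {\rm(OPR)} has a solution,
and all optimal measures are supported in a common ball. Moreover:
\begin{itemize}
\item[(i)] If $\alpha\geq1-1/d$, then $c^*=0$.
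\item[(ii)] If $\alpha<1-1/d$ and $(d-2)(1-\alpha)<1$, then $c^*>0$.
\item[(iii)] If $(d-2)(1-\alpha)\geq1$, then $c^*=0$ and the only optimal measure is zero.
\end{itemize}
\end{theorem}

\pf {\bf 1.} We first compare $H=\H(\mu)$ with $I=\I(\mu)$. If $\alpha=1$, then (\ref{ball}) and (\ref{tail}) give
$H\leq Cr^d+MI/r$ for all $r\geq1$, hence $c^*=0$.

If $\alpha<1$, we apply Lemma~\ref{l:low} to $\sigma=u_\mu\mu$, which has mass $H$ and cost at most $M^\alpha I$.
By (\ref{ball}) there is $\lambda_0=\lambda_0(d,f)$ such that $\rho(\lambda)=(\lambda/\lambda_0)^{1/d}$ is allowed for $\lambda\geq\lambda_0$. Thus
\bel{HI}H\int_{\lambda_0}^{H/2}\lambda^{\alpha-2+1/d}\,d\lambda~\leq~CI\qquad\hbox{whenever }H\geq2\lambda_0.\eeq
In particular $H\leq4\lambda_0+CI$ for all $\mu$, so $c^*<\infty$.
If $\alpha\geq1-1/d$, the integral diverges as $H\to\infty$. For any $c>0$, the inequality $H\geq cI$ then bounds $H$. This proves (i).

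When $d\geq3$, the choice $\rho(\lambda)=(\lambda/\lambda_0)^{1/(d-2)}$ is allowed for $\lambda\leq\lambda_0$.
In case (iii) the integral in Lemma~\ref{l:low} then diverges at $\lambda=0$, unless $H=0$.
So all measures with finite cost have zero harvest, and (iii) follows. Compare the dimension count in Section~6 of \cite{BSu}.

\step2 Fix $c_1>c'>c^*$. If $\mu$ has nonnegative payoff for some $c\geq c_1$, then
$0\leq H-c_1I\leq V(c')-(c_1-c')I$. Hence $I\leq I_0$, for a constant $I_0\geq1$ independent of $c\geq c_1$. Set
\bel{Rc}R_c~\doteq~\Big(\frac{2M}{c\alpha^2}\Big)^\alpha I_0^{1-\alpha}.\eeq
By Lemma~\ref{l:pde}(ii), removing the mass outside $\ov B_{R_c}$ lowers the harvest by at most $M\mu(\{|x|>R_c\})$.
By Corollary~\ref{c:cut}, the saving is at least twice as large. Thus every optimal measure, and some maximizing sequence
$(\mu_k)$, is supported in $\ov B_{R_c}$ and has cost at most $I_0$.

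\step3 Let $u_k=u_{\mu_k}$. By (\ref{tail}) and (\ref{ball}) we can assume that $\mu_k\wto\mu$, that $u_k\to u$ weakly in $H^1_{loc}$ and strongly
in $\L^2_{loc}$, and that $u_k\mu_k$ converges weakly on the whole of $\ov B_{R_c}$ to a measure $\sigma$.
Then $\sigma(\R^d)=\lim\H(\mu_k)$, and (\ref{weak}) holds with $\sigma$ in place of $u\mu$.
In particular $\sigma\in H^{-1}(\R^d)$, so $\sigma$ vanishes on sets of zero capacity, including $\{0\}$.

For fixed $r$ we have $A_ru_k\to A_ru$ locally uniformly. By (\ref{mean}), $\sigma\leq(A_ru+Kr^2)\mu$ on $\R^d\setminus\{0\}$.
Letting $r\to0$ gives $\sigma\leq u\mu$. The measure $\mu^*\doteq{\bf 1}_{\{u>0\}}u^{-1}\sigma$ therefore lies in $\M_0$ and
satisfies $\mu^*\leq\mu$ and $u\mu^*=\sigma$. Since $u$ is a solution for $\mu^*$,
$$\H(\mu^*)\geq\lim_k\H(\mu_k),\qquad\qquad\I(\mu^*)\leq\I(\mu)\leq\liminf_k\I(\mu_k).$$
Hence $\mu^*$ is optimal.

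\step4 It remains to prove (ii). For later use we also allow $\alpha=1-1/d$. Choose $p$ with $d-2<p<\frac1{1-\alpha}\leq d$.
Starting from $[0,1]^d$, repeatedly replace each cube by its $2^d$ corner cubes of ratio $2^{-d/p}<1/2$.
Let $\omega$ be the $\mathbb Z^d$-periodic extension of the natural probability measure on the resulting Cantor set.
It is even in $x_d$, does not charge $\partial\Omega$, and satisfies $\omega(B(x,r))\leq Cr^p$ for $r\leq1$.
Since $p>d-2$, the periodic solution of $\Delta\Psi=\omega-1$ with zero mean is bounded and belongs to $H^1_{loc}$,
and $\omega$ vanishes on sets of zero capacity.

Fix $\delta>0$ so small that $w\doteq M/2+\delta\Psi$ satisfies $M/4\leq w\leq3M/4$ and $f(w)\geq\delta$.
Then $w$ is even in $x_d$ and $\Delta w+f(w)\geq\delta\omega$. So $w$ is a subsolution for each of the measures
$\nu_k\doteq\frac\delta M\,\omega|_{[-2^k,0]^d}$, and $\H(\nu_k)\geq\frac\delta42^{kd}$.

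We irrigate $\nu_k$ through the centers of the dyadic cubes of sides $2^k,\dots,2,1$, and then through the centers of the
cubes of the Cantor construction. This gives
$$\I(\nu_k)~\leq~C\,2^{kd}\Big(\sum_{j=0}^k2^{j(1-d(1-\alpha))}+\sum_{j\geq0}2^{jd(1-\alpha-1/p)}\Big).$$
The second series converges, because $1-\alpha<1/p$. Therefore, for every $k\geq0$,
\bel{Vlow}V(c)~\geq~\begin{cases}2^{kd}\,(\delta/4-Cc)&\hbox{if }\alpha<1-1/d,\\[1mm]
2^{kd}\,\bigl(\delta/4-Cc\,(k+1)\bigr)&\hbox{if }\alpha=1-1/d.\end{cases}\eeq
In the first case $V(c)=+\infty$ for small $c$.\qed

\section{The total mass of optimal roots}
In this section $c>c^*$, $\mu$ is any optimal measure for (OPR), $u=u_\mu$, and $P,n,\zeta$ are given by Lemma~\ref{l:P}.
The lower bounds on the nutrient in Lemma~4.6 of \cite{BPS} and in (3.6) of \cite{BGS} compare the marginal cost with $u$.
We need a comparison with $u^2$.

\begin{lemma}\label{l:sq} One has $u(x)^2\geq\alpha cM\,\zeta(s)$ for $P$-a.e.~$(x,s)$. Consequently, for all $r>0$,
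\bel{half}\int_{\{|x|<r\}}\zeta(s)^{1/2}\,dP~\leq~(\alpha cM)^{-1/2}\int_{B_r}u\,d\mu.\eeq
\end{lemma}

\pf Let $E\subset D$ be a Borel set with $P(E)<\infty$, and let $\nu\leq\mu$ be the first marginal of $P|_E$.
For $0<t\leq1/2$ set $v_t\doteq u_{\mu-t\nu}\geq u$. Test the equation for $u$ with $M-v_t$, the equation for $v_t$ with $M-u$, and subtract.
The gradient terms cancel, leaving
$$M\bigl[\H(\mu)-\H(\mu-t\nu)\bigr]-t\int uv_t\,d\nu~=~\int_\Omega\bigl[f(u)(M-v_t)-f(v_t)(M-u)\bigr]dx.$$
The right side is $\leq0$, because $f$ is concave, $f(M)=0$ and $u\leq v_t\leq M$.
By (\ref{save}) with $g=t{\bf 1}_E$ and by optimality,
$$\alpha c\,t\int_E\zeta\,dP~\leq~\H(\mu)-\H(\mu-t\nu)~\leq~\frac tM\int uv_t\,d\nu.$$
As $t\downarrow0$, the functions $v_t\leq v_{1/2}\in\L^1(\mu)$ decrease to a solution for $\mu$ lying above $u$.
By maximality this solution is $u$. Hence $\alpha cM\int_E\zeta\,dP\leq\int_Eu^2\,dP$, and $E$ is arbitrary.\qed

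\begin{theorem}\label{t:fin} Let $d\geq3$, $0<\alpha\leq1$ and $c>c^*$. Then every optimal measure for {\rm(OPR)} has finite total mass,
and $\mu(B_r)\leq Cr^{d-5/2}$ for $0<r\leq1$.
\end{theorem}

\pf By (\ref{half}) and (\ref{ball}), the assumption (\ref{ith}) holds with $p=1/2$ and $\omega_j=C2^{-j(d-5/2)}$.
For $d\geq3$ this sequence is summable, and Lemma~\ref{l:it} applies.\qed

\subsection{The planar case}

\begin{theorem}\label{t:inf} Let $d=2$ and $0<\alpha\leq1$. There is $c^\sharp=c^\sharp(\alpha,f)$ with the following property.
Let $c>c^*$, and assume that $c\geq c^\sharp$ or that $f$ is strictly decreasing.
Then every optimal measure for {\rm(OPR)} has infinite total mass. More precisely, for some constant $C$ one has
$u_\mu(x)\leq C|x|^{1/2}$ and
\bel{log}\frac\pi4\log\frac1r-C~\leq~\mu\bigl(\{|x|>r\}\bigr)~\leq~C\Big(\log\frac1r\Big)^{2/(1+\alpha)}\qquad\hbox{for }0<r\leq\frac14.\eeq
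\end{theorem}

The difficulty is that additional root hair may reduce the total harvest, by pushing $u$ into the range where $f$ is increasing.
Two lemmas will exclude this.

Fix $c_1>c^*$ and let $c\geq c_1$, with $I_0$ and $R_c$ as in (\ref{Rc}).
By (A) there are $0<s_1<s_2<M$ and $\kappa_1>0$ such that $f'\leq-\kappa_1$ a.e.~on $[s_1,M]$.
By (\ref{tanh}) we can fix $R_0\geq R_{c_1}+2$ such that
\bel{far}u_{\mu'}\geq s_2\quad\hbox{on }\{|x|\geq R_0-1\},\qquad\hbox{for all $\mu'\in\M_0$ supported in $\ov B_{R_{c_1}}$}.\eeq
A constant will be called {\it uniform} if it depends only on $\alpha$, $f$ and $c_1$.

\begin{lemma}\label{l:ulow} Let $d=2$ and $\beta\doteq\frac1{1+\alpha}$. With uniform constants, $n(r)\leq Cr^{-\beta}$ for all $r>0$, and
\bel{ulow}u(x)~\geq~\kappa\min\{|x|,1\}^\beta\qquad\hbox{on }\ov\Omega.\eeq
\end{lemma}

\pf By (\ref{half}) and (\ref{ball}), Lemma~\ref{l:it} applies with $p=1/2$, $\omega_j=C2^{j/2}$ and $S_j=C'2^{j/2}$.
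Since $1-\vartheta=(1+\alpha)/2$, we get $n(r)\leq Cr^{-\beta}$ for $r\leq1$. For $r\geq1$ this follows from (\ref{tail}).
Hence $\zeta(s)\geq\kappa s^{1+\beta(1-\alpha)}=\kappa s^{2\beta}$. Lemma~\ref{l:sq} now gives
$u\geq w\doteq\kappa|x|^\beta$, $\mu$-almost everywhere. We decrease $\kappa$ so that $\kappa R_0^\beta\leq s_2$.

By (\ref{far}), $\vp\doteq(w-u)^+{\bf 1}_{B_{R_0}}$ is a test function, and it vanishes $\mu$-a.e.
Thus $\int_\Omega\nabla u\cdot\nabla\vp\geq0$. Since $w$ is radial and subharmonic, $\int_\Omega\nabla w\cdot\nabla\vp\leq0$.
Subtracting, we find $\nabla\vp=0$, so $u\geq w$ in $B_{R_0}$. With (\ref{far}), this proves (\ref{ulow}).\qed

\begin{lemma}\label{l:gain} Let $d=2$. There is $c^\sharp=c^\sharp(\alpha,f)$ such that the following holds if $c\geq c^\sharp$, or if $f$ is strictly decreasing.
For any bounded $\nu\in\M_0$ supported in $\ov B_{R_c}$, set $v\doteq u_{\mu+\nu}$, $z\doteq u-v\geq0$ and $X\doteq\int_\Omega z\,dx$. Then
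\bel{gain}\int uv\,d\nu~\leq~CX,\qquad\qquad\H(\mu+\nu)-\H(\mu)~\geq~\kappa X,\eeq
with constants independent of $\nu$.
\end{lemma}

\pf {\bf 1.} By (\ref{tanh}), $X$ is finite. Define $g\doteq z/u\in[0,1]$ and $q\doteq uf(v)-vf(u)$.
Since $f(s)/s$ is nonincreasing and $f$ is Lipschitz, $0\leq q\leq(K+M\Lambda)z$.
Notice that $u^2\nabla g=v\nabla u-u\nabla v\in\L^2(\Omega)$.
Testing the equation for $u$ with $v\vp$ and the equation for $v$ with $u\vp$, we obtain
\bel{quot}\int_\Omega u^2\nabla g\cdot\nabla\vp\,dx+\int_\Omega q\vp\,dx~=~\int uv\,\vp\,d\nu\eeq
for all bounded $\vp$ with $\nabla\vp\in\L^2$. The choice $\vp=1$ gives the first inequality in (\ref{gain}).
The second is trivial if $X=0$, so we assume $X>0$.

\step2 We show that $z$ cannot concentrate near the origin, by a weighted form of the argument in \cite{BG}.
Let $\ve\doteq\alpha/4$. By (\ref{ulow}), the function $\vp=\xi_j\bigl(1-(1+g/X)^{-\ve}\bigr)$ can be used in (\ref{quot}).
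Letting $j\to\infty$, we find
$$\frac\ve X\int_\Omega u^2|\nabla g|^2(1+g/X)^{-1-\ve}dx~\leq~\int uv\,d\nu~\leq~CX.$$
In terms of $G\doteq(1+g/X)^{(1-\ve)/2}$, this says that $\|u\nabla G\|_{\L^2}\leq C$.

Let $Q\doteq\Omega\cap B_{R_0}$. Since $\beta(2+\alpha)<2$, (\ref{ulow}) bounds $1/u$ in $\L^{2+\alpha}(Q)$.
By H\"older's inequality, $\nabla G$ is bounded in $\L^p(Q)$, where $\frac1p=\frac12+\frac1{2+\alpha}<1$.
On $Q\setminus B_{R_0-1}$ we have $G\leq1+z/(s_2X)$, so the integral of $G$ over this set is bounded.
The Sobolev--Poincar\'e inequality thus gives $\|G\|_{\L^{2+\alpha}(Q)}\leq C$.
Hence $\|g\|_{\L^\gamma(Q)}\leq CX$, with $\gamma\doteq(1-\ve)(2+\alpha)/2>1$. Since $z\leq Mg$, we conclude that
\bel{conc}\int_{\Omega\cap B_\rho}z\,dx~\leq~C_1\,\rho^{2-2/\gamma}X\qquad\hbox{for }0<\rho\leq1,\eeq
where $C_1$ is uniform.

\step3 Recall that $\H(\mu+\nu)-\H(\mu)=\int_\Omega\bigl(f(v)-f(u)\bigr)dx$. Fix a uniform $\rho\in\,]0,1]$ such that
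$C_1\rho^{2-2/\gamma}\leq\frac{\kappa_1}{2(\kappa_1+\Lambda)}$.

\medskip\noindent CASE 1: $f$ is strictly decreasing. Here we take $c_1=c$. The integrand is nonnegative everywhere.
Outside $B_\rho$ we have $u\geq\delta$ for some $\delta>0$, by (\ref{ulow}).
Concavity then gives $f(v)-f(u)\geq\frac{f(0)-f(\delta)}\delta\,z$.
By (\ref{conc}) this region carries at least half of $X$, and (\ref{gain}) follows.

\medskip\noindent CASE 2: $c$ is large. Here we take $c_1=c^*+1$. On the annulus $R_c<|x|<R_0$, the reflected function $v$ is
nonnegative and superharmonic. By (\ref{far}) and the minimum principle,
$$v(x)~\geq~s_2\,\frac{\log(|x|/R_c)}{\log(R_0/R_c)}.$$
By (\ref{Rc}), $R_c\to0$ as $c\to\infty$. So there is a uniform $c^\sharp\geq c_1$ such that $v\geq s_1$ outside $B_\rho$ whenever $c\geq c^\sharp$. Then
$$\int_\Omega\bigl(f(v)-f(u)\bigr)dx~\geq~\kappa_1X-(\kappa_1+\Lambda)\int_{\Omega\cap B_\rho}z\,dx~\geq~\frac{\kappa_1}2X.$$
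\qed

\noindent{\bf Proof of Theorem~\ref{t:inf}. 1.} Constants may now depend on $c$ and $\mu$.
Let $\bar w(r)$ be the mean of a function $w$ on the half circle $\Omega\cap\partial B_r$.
If $w$ is a solution for a measure $\mu'$ and $0<r<t$, then (\ref{weak}) gives
\bel{jen}\pi\bigl(\bar w(t)-\bar w(r)\bigr)=\int\vp w\,d\mu'-\int_\Omega\vp f(w)\,dx,\qquad
\vp(x)\doteq\log^+\frac t{\max\{|x|,r\}}.\eeq
For $0<r<\min\{R_c,1\}$, apply Lemma~\ref{l:gain} to the uniform probability measure $\nu$ on $\Omega\cap\partial B_r$.
It belongs to $\M_0$, and $\I(\nu)\leq(1+\pi)r$. By optimality and subadditivity,
$$\kappa X~\leq~\H(\mu+\nu)-\H(\mu)~=~\bar v(r)-\int z\,d\mu~\leq~c(1+\pi)r.$$
Moreover, $\bar v(r)^2\leq\int uv\,d\nu\leq CX$. We deduce
\bel{three}X\leq Cr,\qquad\qquad\int z\,d\mu~\leq~\bar v(r)~\leq~C\sqrt r.\eeq
Formula (\ref{jen}) for $v$, between the radii $r/2$ and $r$, gives $\int_{B_{r/2}}v\,d\mu\leq C(\bar v(r)+r^2)$.
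Since $u=v+z$, it follows that
\bel{flux}\int_{B_r}u\,d\mu~\leq~C\sqrt r\eeq
for small $r$, and hence for all $r>0$. By (\ref{half}), Lemma~\ref{l:it} now applies with $p=1/2$, $\omega_j=C$ and $S_j=C'(1+j)$.
This proves the upper bound in (\ref{log}).

\step2 Since $X\geq\pi\int_1^2\bar z(t)\,t\,dt$, there is $t\in[1,2]$ with $\bar z(t)\leq X$.
Subtracting the formulas (\ref{jen}) for $u$ and $v$, and dropping the nonnegative term $\int\vp z\,d\mu$, we get
$$\bar z(r)~\leq~X+\bigl(\bar v(r)+\Lambda X\bigr)\log(2/r).$$
By (\ref{three}), $\bar u(r)=\bar v(r)+\bar z(r)\to0$ as $r\to0$. We can therefore let $r\to0$ in (\ref{jen}) for $u$.
For every $t>0$, (\ref{flux}) then yields
$$\pi\bar u(t)~\leq~\int\log^+\frac t{|x|}\;u\,d\mu~=~\int_0^t\Big(\int_{B_\tau}u\,d\mu\Big)\frac{d\tau}\tau~\leq~C\sqrt t.$$
Using (\ref{mean}) on $B(x,|x|)\subset B_{2|x|}$ if $|x|\leq1$, and $u\leq M$ otherwise, we obtain $u(x)\leq C|x|^{1/2}$.

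\step3 Let $0<r\leq1/4$. Choose a radial Lipschitz cutoff $0\leq\xi\leq1$, equal to $1$ for $2r\leq|x|\leq1$ and vanishing unless $r<|x|<2$,
with $\int|\nabla\xi|^2\leq C$. By (\ref{ulow}), $\xi^2/u$ is a test function. With $U\doteq\log u$, it gives the Picone-type inequality
$$\mu(\{|x|>r\})~\geq~\int\xi^2d\mu~\geq~\int_\Omega\bigl(|\xi\nabla U-\nabla\xi|^2-|\nabla\xi|^2\bigr)dx
~\geq~\int_{\Omega\cap\{2r<|x|<1\}}|\nabla U|^2dx-C.$$
Set $L\doteq\log\frac1{2r}$. By step {\bf 2} and (\ref{ulow}), along almost every ray $U$ increases by at least $L/2-C$ between the radii $2r$ and $1$.
By the Cauchy--Schwarz inequality on each ray, the last integral is at least
$$\frac\pi L\Big[\Big(\frac L2-C\Big)^+\Big]^2~\geq~\frac\pi4L-\pi C.$$
This proves the lower bound in (\ref{log}).\qed

\begin{remark}{\rm The constant $\pi/4$ in Theorem~\ref{t:inf} cannot be increased.
To see this, take $d=2$, $\alpha=1$ and $f(u)=M-u$. The problem then has a quadratic structure, as for the optimal potentials in \cite{BGRV}.
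Let $K_0$ be the modified Bessel function. The ratio $(M-\sqrt{cMr})/K_0(r)$ attains a positive maximum $A$ at some $R\in\,]0,M/c[$. Define
$$u(x)\doteq\begin{cases}\sqrt{cM|x|}&\hbox{if }|x|\leq R,\\ M-AK_0(|x|)&\hbox{if }|x|>R,\end{cases}\qquad\qquad
\mu\doteq\Big(\frac1{4|x|^2}+\frac Mu-1\Big){\bf 1}_{\Omega\cap B_R}\,dx.$$
By the choice of $A$ and $R$, the function $u$ is $C^1$ across $|x|=R$, and $u^2\leq cM|x|$ everywhere. It solves (\ref{pde}).
For any competitor $\nu$ with bounded support, test the equation for $v=u_\nu$ with $M+v-2u$ and complete the squares. The result is
$$M\H(\nu)~\leq~\int_\Omega\bigl(|\nabla u|^2+(M-u)^2\bigr)dx+\int u^2d\nu,\qquad\qquad\int u^2d\nu~\leq~cM\,{\cal I}^1(\nu).$$
Both are equalities for the pair $(v,\nu)=(u,\mu)$. Hence $\mu$ is optimal, and $\mu(\{|x|>r\})=\frac\pi4\log\frac1r+O(1)$.}
\end{remark}

\section{Dependence on the cost parameter}
Let $R(\mu)$ be the least $R$ such that $\mu$ is supported in $\ov B_R$. For $\alpha>1-1/d$, Section~5 of \cite{BPS} bounds this radius
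by a multiple of $c^{-1/(1-d(1-\alpha))}$. The exponent blows up at $\alpha=1-1/d$, where the growth becomes exponential.

\begin{proposition} Let $\alpha=1-1/d$. There are $\kappa,C>0$, depending only on $d$ and $f$, such that for all small $c>0$
every optimal measure for {\rm(OPR)} satisfies
$$e^{\kappa/c}~\leq~R(\mu)~\leq~e^{C/c}.$$
\end{proposition}

\pf {\bf 1.} Write $H=\H(\mu)$ and $I=\I(\mu)$. Optimality gives $I\leq H/c$. If $H\geq2\lambda_0$, then (\ref{HI}) becomes
$\log\frac H{2\lambda_0}\leq C/c$. Hence $I\leq e^{C/c}$ for small $c$.
As in step {\bf 2} of the proof of Theorem~\ref{t:ex}, $R(\mu)\leq\bigl(\frac{2M}{c\alpha^2}\bigr)^\alpha I^{1-\alpha}$, which gives the upper bound.

\step2 In (\ref{Vlow}), let $k$ be the largest integer with $Cc(k+1)\leq\delta/8$. For small $c$ this gives $V(c)\geq e^{\kappa/c}$.
On the other hand, $V(c)\leq H\leq C(1+R(\mu))^d$ by (\ref{ball}). The lower bound follows.\qed

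\end{document}
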